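# ON THE SHARP REGULARITY IN THE SIGNORINI PROBLEM FOR THE ORTHOTROPIC $p$-LAPLACIAN IN THE PLANE AND IN A LAYER WITH CONVEX DATA

Claude

*Autonomous unpublished manuscript*

In this paper the regularity of the state $y$ and of the contact pressure $v$ is determined for the Signorini problem with the operator $-\sum\partial_i(|\partial_iy|^{p-2}\partial_iy)$, $p>2$. The equation is homogeneous, the obstacle is zero, and the contact boundary lies in a coordinate hyperplane. In the plane, every local solution is of class $C^{1,1/p}$ up to this boundary, and $v^{p/(p-1)}$ is Lipschitz. In any dimension, we consider a layer whose other face carries convex Lipschitz data bounded from below. Then $v^{p/(p-1)}$ is again Lipschitz, and the gradient of $y$ satisfies a Hölder condition with exponent $1/p$ at every point of the contact boundary. The main tool is a maximum principle for the product of a tangential derivative and the normal flux. Examples show that the exponents cannot be improved.

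## 1. Introduction

In (Solonoukha, 1996) a control problem for a variational inequality is replaced by control problems for an equation, and the reaction of the constraint becomes an additional control. The first example there is the Signorini problem for an operator whose principal part is

$$Ay=-\sum_{i=1}^n\frac{\partial}{\partial x_i}\Big(\Big|\frac{\partial y}{\partial x_i}\Big|^{p-2}\frac{\partial y}{\partial x_i}\Big).\tag{1}$$

The additional control is the contact pressure $v=\partial y/\partial\nu_A$. It is sought in $L_q(\Gamma)$, $q=p/(p-1)$, and the search may be confined to any closed set known to contain it (Remark 5 of that paper). So it is natural to ask how regular $v$ really is. The difficulty is that (1) degenerates whenever a single partial derivative vanishes, and the Signorini conditions force this at every point of the boundary.

For the Laplacian, solutions are of class $C^{1,1/2}$. This was proved by Richardson (1978) in the plane, and by Athanasopoulos and Caffarelli (2004) in all dimensions by means of a monotonicity formula. For nondegenerate quasilinear operators, Di Fazio and Spadaro (2021) proved continuity of the gradient, and Spadaro (2026) obtained the exponent $1/2$ for smooth, locally uniformly convex energies. For the usual $p$-Laplacian, Andersson and Mikayelyan (2011) proved $C^{1,\alpha}$ regularity with an unspecified $\alpha$.

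For the operator (1) even the interior theory is recent. Solutions are locally Lipschitz (Bousquet *et al.*, 2018). For $p>2$ the sharp Hölder exponent of the gradient in the plane is $1/(p-1)$ (Katgi, 2026), while in higher dimensions an unspecified exponent is available (Guan *et al.*, 2026). We know of no earlier result on the continuity of the gradient in the Signorini problem for (1).

We take $p>2$, no lower-order terms, the zero obstacle, and a contact boundary in a coordinate hyperplane. We show that the exponent for the gradient is then $1/p$, which is smaller than both $1/2$ and $1/(p-1)$, and that $v^q$ is Lipschitz. In Section 4 this is proved at the contact boundary of a layer of any dimension, with convex Lipschitz data, bounded from below, on the other face. In Section 5 it is proved for all local solutions in the plane. Sharpness is shown in Section 6.

Section 4 uses neither a monotonicity formula nor any regularity theory for the degenerate equation. It rests on an identity for a shear component of the energy-momentum tensor (Proposition 5). For $p=n=2$ this component is, up to a factor, the imaginary part of the squared complex gradient, a classical device in plane problems. Maximum principles for such auxiliary functions are treated in (Sperb, 1981). Our proof of convexity adapts the envelope method of Alvarez *et al.* (1997). The counting of nodal domains in Section 5 is also a classical idea, see e.g. (Alessandrini, 1987).

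## 2. Problem Formulation

Let $p>2$, $q=p/(p-1)$ and $n\ge2$. We write points as $X=(x,t)$, where $x\in\mathbb R^{n-1}$ and $t=x_n$. Subscripts $i$, $e$, $t$ on functions denote derivatives, $D'$ is the gradient in $x$, and sums over $i$ run from $1$ to $n-1$. Let $\Omega=G\times(0,T)$ and $\Gamma=G\times\{0\}$, where $G$ is an open box or $\mathbb R^{n-1}$. Put

$$Ay=-\sum_i\partial_i\varphi(y_i)-\partial_th(y_t),\qquad a(y,\eta)=\int_\Omega\Big(\sum_i\varphi(y_i)\eta_i+h(y_t)\eta_t\Big)\,\mathrm dX .$$

The operator (1) is the *orthotropic case* $\varphi(s)=h(s)=|s|^{p-2}s$. For approximation we also use the *regular case*, in which $\varphi,h$ are odd $C^1$ functions whose derivatives lie between two positive constants. In the regular case $W_p^1$ is replaced by $W_2^1$.

A *test function* is an element of $W_p^1(\Omega)$ with compact support in $\Omega\cup\Gamma$.

**Definition 1.** Let $y\in C(\overline\Omega)$ belong to $W_p^1$ near every point of $\Omega\cup\Gamma$. It is called

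a) a *solution* if $y\ge0$ on $\Gamma$ and $a(y,\eta)\ge0$ for all test functions with $y+\eta\ge0$ on $\Gamma$;

b) a *supersolution* if $y\ge0$ on $\Gamma$ and $a(y,\eta)\ge0$ for all test functions $\eta\ge0$;

c) a *subsolution* if $a(y,\eta)\le0$ for all test functions $\eta\ge0$ with $\eta\le y^+$ on $\Gamma$.

A solution is both a subsolution and a supersolution. The *pressure* is $v=-h(y_t)|_\Gamma$. A solution of class $C^1$ satisfies

$$Ay=0\ \text{ in }\Omega,\qquad y\ge0,\quad v\ge0,\quad yv=0\ \text{ on }\Gamma .$$

The *contact set* is $\{y=0\}\cap\Gamma$, and its boundary in $\Gamma$ is the *free boundary*.

Since $\varphi$ and $h$ are odd, the even extension of a solution across $\Gamma$ satisfies $Ay\ge0$. Near a point of $\Gamma$ outside the free boundary, either the even or the odd extension satisfies $Ay=0$.

Fix $L,M>0$. The control set $U$ consists of the convex functions $u:\mathbb R^{n-1}\to\mathbb R$ with $u\ge-M$ and Lipschitz constant at most $L$.

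**Definition 2.** Let $S=\mathbb R^{n-1}\times(0,1)$ and $u\in U$. The *layer problem* is to find a solution $y$ in $S$, in the orthotropic case, such that $y(\cdot,1)=u$ and both $y-u$ and $D'y$ are bounded.

This is a scalar model of a layer pressed against a flat foundation by a convex punch.

## 3. Preliminaries

**Proposition 1.** *Let $\underline y$ be a subsolution, $\overline y$ a supersolution, and $z=\underline y-\overline y$.*

a) *If $\Omega$ is bounded, every component of $\{z>0\}$ in $\overline\Omega$ meets $\partial\Omega\setminus\Gamma$.*

b) *Let $G=\mathbb R^{n-1}$, let $z$ be bounded above, and let $z(\cdot,T)\le0$. In the orthotropic case assume that $D'\underline y$ and $D'\overline y$ are bounded. Then $z\le0$.*

*Both statements remain true if we assume only that $A\underline y\le0\le A\overline y$ in $\Omega$ and $z\le0$ on $\Gamma$.*

*Proof.* Put $z_k=(z-k)^+$ for $k>0$. On $\Gamma$ we have $z_k\le\underline y^+$. Under the alternative assumptions $z_k$ vanishes near $\Gamma$.

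a) If a component $O$ does not meet $\partial\Omega\setminus\Gamma$, then $\eta=z_k\mathbf 1_O$ is a test function and $a(\underline y,\eta)-a(\overline y,\eta)\le0$. By strict monotonicity $\eta=0$ for all $k>0$, which is impossible.

b) We test with $\zeta(x)^2z_k$, where $0\le\zeta\le1$ is a cut-off function. The function $\varphi$ is Lipschitz on the range concerned. Young's inequality, followed by Poincaré's inequality in $t$, gives

$$\int\zeta^2z_k^{\,r}\le C\int\zeta^2|\partial_tz_k|^r\le C\int|D'\zeta|^2z_k^2,$$

where $r=p$ in the orthotropic case and $r=2$ in the regular case. Let $\mu(k,R)$ be the measure of $\{z>k,\ |x|<R\}$. It follows that $\delta^r\mu(k+\delta,R)\le CR^{-2}\mu(k,2R)$. After $n$ steps we get $\mu((n+1)\delta,R)\le C_\delta R^{-n-1}$. Let $R\to\infty$ and then $\delta\to0$. ■

We quote two regularity results.

**Proposition 2.** a) *In the regular case, every Lipschitz solution belongs to $C^1(\Omega\cup\Gamma)$.*

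b) *In the orthotropic case with $n=2$, every bounded weak solution of $Aw=0$ in a disc $B_R$ is of class $C^1$, and*

$$R\sup_{B_{R/2}}|Dw|+R^{q}[Dw]_{C^{1/(p-1)}(B_{R/2})}\le C(p)\sup_{B_R}|w| .\tag{2}$$

Part a) is a case of Theorem 3.1 of (Di Fazio and Spadaro, 2021). Part b) is Theorem 1.1 of (Katgi, 2026), combined with the Lipschitz estimate of (Bousquet *et al.*, 2018) and Caccioppoli's inequality. Section 4 does not use part b).

**Proposition 3.** *For $n=2$ the formulae*

$$x=\frac{(p-1)\alpha^p-\beta^p}{p},\qquad t=\alpha\beta^{p-1},\qquad Y=\frac{p-1}{p+1}\,\alpha^{p+1}-\alpha\beta^p\qquad(\alpha,\beta\ge0)\tag{3}$$

*define a $C^1$ solution $Y(x,t)$ of the orthotropic problem in the half-plane, with $Y_x=\alpha$ and $Y_t=-\beta$. On $\Gamma$,*

$$Y=\frac{p-1}{p+1}\,(qx^+)^{1+1/p},\qquad v^q=\beta^p=p\max(-x,0).\tag{4}$$

*Proof.* The map $(\alpha,\beta)\mapsto(x,t)$ is proper. Along each curve $t=\text{const}$, the variable $x$ increases strictly from $-\infty$ to $\infty$. Hence this map is a homeomorphism of the closed quadrant onto the closed half-plane. In the interior its Jacobian $(p-1)^2\alpha^p\beta^{p-2}+\beta^{2p-2}$ is positive. Differentiation gives

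$$\mathrm dY=\alpha\,\mathrm dx-\beta\,\mathrm dt,\qquad \beta^{p-1}\mathrm dx+\alpha^{p-1}\mathrm dt=\mathrm d\Big(\alpha^p\beta^{p-1}-\frac{\beta^{2p-1}}{2p-1}\Big).$$

The second identity means that $AY=0$. Setting $\beta=0$ or $\alpha=0$ gives (4) and the boundary conditions. ■

A hodograph solution of the same form was used by Katgi (2026) for an interior example with $p<2$.

## 4. Main Construction

In this section $\Omega=S$ and $u\in U$. Constants $C$ depend only on $n,p,L,M$, while $C_\varepsilon$ may also depend on $\varepsilon$.

Let $\rho_\sigma$ be a radial mollifier supported in the ball of radius $\sigma$. For $0<\sigma\le1$ and $0\le\delta\le1$ put

$$g_{\sigma,\delta}=u*\rho_\sigma+\delta\sqrt{1+|x|^2}.$$

These functions are convex, and $u\le g_{\sigma,0}\le u+L\sigma$.

Fix $0<\varepsilon<1/2$. We choose a smooth $\varphi$ as in the regular case with

$$\varphi'(s)=(p-1)(\varepsilon^2+s^2)^{(p-2)/2}\qquad\text{for }|s|\le L+2 .$$

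There is $c_1=c_1(n,p,L)$ such that $0\le\sum_i\partial_i\varphi(\partial_ig_{\sigma,\delta})\le c_1/\sigma$. Put $B_\sigma=M+(c_1/\sigma)^{1/(p-1)}$ and

$$h(s)=(\varepsilon+s)^{p-1}-\varepsilon^{p-1}\qquad\text{for }0\le s\le B_\varepsilon+1 .$$

We continue $h$ linearly for larger $s$, and as an odd function. Then $h\in C^{1,1}$. On $[0,B_\varepsilon]$ the function $(h')^{-1/2}$ is convex and decreasing, and

$$h(b)-h(b')\ge(b-b')^{p-1}\qquad(0\le b'\le b\le B_\varepsilon).\tag{5}$$

Until Theorem 1, the operator $A$ is formed with these $\varphi$ and $h$. We write $u_\infty(k)=\lim_{r\to\infty}u(rk)/r$.

**Lemma 1.** *There is exactly one solution $y^\delta$ in $S$ which equals $g_{\varepsilon,\delta}$ at $t=1$ and differs from it by a bounded function. It satisfies*

$$0\le y^\delta-g_{\varepsilon,\delta}\le B_\varepsilon(1-t),\qquad|D'y^\delta|\le L+\delta,\qquad0\le-y^\delta_t\le B_\varepsilon .\tag{6}$$

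*For $y=y^0$, all $k\in\mathbb R^{n-1}$ and $\varepsilon\le\sigma\le1$, we also have*

$$D'y\cdot k\le u_\infty(k),\qquad u\le y\le u+2L\sigma+B_\sigma(1-t).\tag{7}$$

*Proof.* Write $g=g_{\varepsilon,\delta}$. This function is a subsolution. For $\varepsilon\le\sigma\le1$ the function

$$\overline y_{\sigma,\delta}=g_{\sigma,\delta}(x)+\int_t^1h^{-1}\big(h(M)+c_1\tau/\sigma\big)\,\mathrm d\tau$$

is a supersolution. Indeed, by (5) the integrand lies between $M$ and $B_\sigma$, so that $\overline y_{\sigma,\delta}\ge0$ and $\partial_t\overline y_{\sigma,\delta}\le0$ on $\Gamma$, and $A\overline y_{\sigma,\delta}\ge0$ by the choice of $c_1$.

We solve the variational inequality in $(-R,R)^{n-1}\times(0,1)$ with the values $\overline y_{\varepsilon,\delta}$ on the top and lateral faces. The solution lies between $g$ and $\overline y_{\varepsilon,\delta}$. The local energy and Hölder estimates for uniformly elliptic problems allow us to let $R\to\infty$. This gives $y^\delta$ and the first estimate in (6). Proposition 1 gives uniqueness, and comparison with $\overline y_{\sigma,0}+L\sigma$ gives the second estimate in (7).

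Since $g$ is convex and bounded below, $g(x+k)\le g(x)+g_\infty(k)$ with $g_\infty(k)\ge0$. Comparison gives $y^\delta(x+k,t)\le y^\delta(x,t)+g_\infty(k)$. This proves both estimates for the tangential gradient.

Let $\tilde y\ge g$ be the even extension of $y^\delta$, and let $0<\tau<1$. In the layer $\tau<t<1$ we compare $y^\delta$ with $\tilde y(x,2\tau-t)$. The first function does not exceed the second on either face, and hence not inside. As $\tau$ is arbitrary, $y^\delta$ is nonincreasing in $t$.

Finally, $-Mt$ is a subsolution, so $y^\delta\ge-Mt$. Together with the monotonicity in $t$, this shows that $y^\delta(x,t+s)+B_\varepsilon s$ is a supersolution for $0<t<1-s$. By the first estimate in (6) it is at least $y^\delta$ at $t=1-s$. Comparison gives $-y^\delta_t\le B_\varepsilon$. ■

By Proposition 2a), $y^\delta\in C^1(S\cup\Gamma)$. The De Giorgi–Nash and Schauder estimates show that $y^\delta\in C^2(S)$, that $y^\delta$ is smooth where $y_t^\delta\ne0$, and that

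$$|D^2y^\delta|\le C_\varepsilon/t\qquad(0<t\le1/2).\tag{8}$$

By reflection, $y^\delta$ is of class $C^2$ up to $\Gamma$ away from the free boundary. From now on $y=y^0$ and $\beta=-y_t$.

**Proposition 4.** *The function $y$ is convex in $x$ and concave in $t$. Moreover, $0\le\beta\le C/(1-t)$.*

*Proof.* Fix $\delta>0$ and let $\widehat y(\cdot,t)$ be the convex envelope of $y^\delta(\cdot,t)$. It is continuous, $\widehat y\ge g_{\varepsilon,\delta}$, and $\widehat y\ge0$ on $\Gamma$. We claim that $y\le\widehat y$.

Suppose not. We have $y-\widehat y\le B_\varepsilon-\delta|x|$. Hence for small $\mu>0$ the function $y-\widehat y+\mu(t+t^2)$ attains its maximum at a point $(x^0,t_0)$ where $y>\widehat y$. In particular, $t_0<1$.

The vector $\xi=D'y(x^0,t_0)$ is a subgradient of $\widehat y(\cdot,t_0)$ at $x^0$. By (7), and because $u(x)=u_\infty(x)+o(|x|)$,

$$y^\delta(x,t_0)-\xi\cdot x\ge\delta|x|-o(|x|).$$

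Therefore $x^0$ is a convex combination $\sum_{j\ge1}\lambda_jx^j$ of minimum points of the left-hand side. At these points $D'y^\delta=\xi$, and $\widehat y(x^0,t_0)=\sum\lambda_jy^\delta(x^j,t_0)$. It follows that

$$\Phi(z^1,z^2,\dots,t)=y\Big(\sum\lambda_jz^j,t\Big)-\sum\lambda_jy^\delta(z^j,t)+\mu(t+t^2)$$

has a maximum at $z^j=x^j$, $t=t_0$.

If $t_0=0$, then $y(x^0,0)>0$ and so $y_t(x^0,0)=0$. Hence $\Phi_t\ge\mu>0$ at the maximum point, which is impossible.

Let $t_0>0$. Put $\beta_0=\beta(x^0,t_0)$, $\beta_j=-y_t^\delta(x^j,t_0)$ for $j\ge1$, and $\kappa_j=h'(\beta_j)^{-1/2}$ for $j\ge0$. The condition $\Phi_t=0$ gives $\beta_0>\sum\lambda_j\beta_j$. Since $(h')^{-1/2}$ is convex and decreasing,

$$\theta:=\kappa_0\Big/\sum\lambda_j\kappa_j\le1 .$$

We take the second derivative of $\Phi$ along $z^j=x^j+s\theta\kappa_je_i$, where $e_i$ is the $i$-th coordinate vector, and use $y^\delta_{ii}(x^j,t_0)\ge0$. We also take the second derivative in $t$. This gives

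$$\kappa_0^2\,y_{ii}(x^0,t_0)\le\sum\lambda_j\kappa_j^2\,y^\delta_{ii}(x^j,t_0),\qquad y_{tt}(x^0,t_0)+2\mu\le\sum\lambda_jy^\delta_{tt}(x^j,t_0).$$

Multiply the first inequality by $\varphi'(\xi_i)$, sum over $i$, and add the second. At each of the points the equation has the form $y_{tt}+\kappa_j^2\sum_i\varphi'(\xi_i)y_{ii}=0$, with $y^\delta$ in place of $y$ for $j\ge1$. We obtain $2\mu\le0$, and the claim is proved.

Thus $y(\sum\lambda_jz^j,t)\le\sum\lambda_jy^\delta(z^j,t)$ for all convex combinations. By (6) and uniqueness, $y^\delta\to y$ locally uniformly as $\delta\to0$. So $y$ is convex in $x$, and the equation gives $y_{tt}\le0$. Finally, concavity and (7) with $\sigma=1$ give $(1-t)\beta\le y(x,t)-y(x,1)\le C$. ■

The next estimate is the central one. For the solution (3) of the orthotropic problem, the corresponding product is exactly $t$.

**Proposition 5.** *There is $C_*=C_*(n,p,L,M)$ such that*

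$$|D'y|\,h(\beta)\le C_*t\qquad(0\le t\le1/2).\tag{9}$$

*Proof.* Fix a unit vector $e\in\mathbb R^{n-1}$ and put

$$\alpha=y_e,\qquad P=\alpha h(\beta),\qquad a_i=\varphi'(y_i),\qquad\Lambda=\sum_ia_iy_{ii},\qquad r=h/h' ,$$

where $h$, $r$ and their derivatives are evaluated at $\beta$. We work in the set $\{P>0\}$. There $\alpha,\beta>0$ and $y$ is smooth.

The equation reads $h'\beta_t=\Lambda$. Since $\Lambda=\sum_i\partial_i\varphi(y_i)$, we also have

$$\alpha_t=-\beta_e,\qquad\Lambda_e=\sum_i\partial_i(a_i\alpha_i),\qquad\Lambda_t=-\sum_i\partial_i(a_i\beta_i).$$

Hence $P_t=-h\beta_e+\alpha\Lambda$. Using $\partial_t(h\beta_e)=\partial_e(h\beta_t)=\partial_e(r\Lambda)$, we get

$$P_{tt}=-r\Lambda_e+\alpha\Lambda_t-(1+r')\beta_e\Lambda .$$

On the other hand, $P_i/h'=r\alpha_i+\alpha\beta_i$, and so

$$\sum_i\partial_i\Big(\frac{a_i}{h'}P_i\Big)=r\Lambda_e-\alpha\Lambda_t+(1+r')\sum_ia_i\alpha_i\beta_i .$$

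We add the two equalities and substitute $\alpha\beta_i=P_i/h'-r\alpha_i$. The result is

$$P_{tt}+\sum_i\partial_i\Big(\frac{a_i}{h'}P_i\Big)+\frac{1+r'}{\alpha h'}\Big(\Lambda P_e-\sum_ia_i\alpha_iP_i\Big)=\frac{(1+r')r}{\alpha}\sum_ia_i\big(y_{ee}y_{ii}-y_{ei}^2\big).\tag{10}$$

Here $1+r'=2-hh''/(h')^2\ge1$. The right-hand side of (10) is therefore nonnegative, by the convexity of $y$ in $x$. Note that the left-hand side contains no term with $P_t$.

On $\Gamma$ we have $P=0$, because $\beta=0$ where $y>0$ and $D'y=0$ where $y=0$. By (6) and Proposition 4 we can choose $C_*$ so that $P\le C_*/2$ for $t\le1/2$.

Suppose that $P-C_*t\ge3m>0$ at some point with $t\le1/2$. For small $\delta>0$ the function

$$P-C_*t-m\sqrt t-\delta\sqrt{1+|x|^2}$$

has a maximum over $\{0\le t\le1/2\}$ of value at least $m$, attained at a point with $0<t<1/2$. At that point

$$\alpha\ge m/C,\qquad|D'P|\le\delta,\qquad P_{ii}\le\delta,\qquad P_{tt}\le-\tfrac14mt^{-3/2}.$$

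By (8) and (10), $\frac14mt^{-3/2}\le C_\varepsilon(1+1/m)\,\delta/t$. This is false for small $\delta$. Hence $P\le C_*t$ for every $e$. ■

Put $H(b)=\int_0^bh$. For $X_0\in\Gamma$ let $\ell(X)=y(X_0)+Dy(X_0)\cdot(X-X_0)$.

**Proposition 6.** *On $\Gamma$ the function $H(\beta)$ is Lipschitz with constant $C_*$, and $[Dy]_{C^{1/p}(\Gamma)}\le C$. There is $\theta=\theta(n,p,L,M)\in(0,1)$ such that for $X_0=(x^0,0)$ and $\varepsilon^p\le r\le1/2$,*

$$|y-\ell|\le Cr^{1+1/p}\qquad\text{for }|x-x^0|\le r,\ 0\le t\le\theta r.\tag{11}$$

*Proof.* We divide (9) by $t$ and let $t\to0$.

In the interior of the contact set $D'y/t\to-D'\beta$, and so $|D'H(\beta)|\le C_*$. The continuous function $H(\beta)$ vanishes on the rest of $\Gamma$. Hence it is Lipschitz with constant $C_*$. By (5), $H(b)-H(b')\ge(b-b')^p/p$ for $b\ge b'$. Thus

$$|\beta(x,0)-\beta(x',0)|\le C_1|x-x'|^{1/p},\qquad C_1=(pC_*)^{1/p}.\tag{12}$$

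On $\Gamma\cap\{y>0\}$ we have $h(\beta)/t\to\sum_i\varphi'(y_i)y_{ii}$, and all terms of this sum are nonnegative. Since $\varphi'(y_i)\ge(p-1)|y_i|^{p-2}$, we get

$$0\le\partial_i\big(|y_i|^{p-1}y_i\big)\le qC_* .$$

The continuous function $y_i$ vanishes on the rest of $\Gamma$. Hence $y_i(\cdot,0)$ is uniformly $1/p$-Hölder in the variable $x_i$, and so $y-\ell\le C|x-x^0|^{1+1/p}$ on the coordinate lines through $x^0$. Every vector $k$ is the mean of the vectors $(n-1)k_ie_i$. By convexity,

$$0\le y(x,0)-\ell(x,0)\le C|x-x^0|^{1+1/p}\qquad\text{for all }x,\,x^0.\tag{13}$$

Estimates (12) and (13) give the Hölder bound for $Dy$ on $\Gamma$.

It remains to prove (11). Let $x^0=0$ and $\xi=D'y(X_0)$. By concavity in $t$, we have $y(x,t)\le y(x,0)-t\beta(x,0)$. So, by (12) and (13), there is $m=C_0r^{1+1/p}$ with $C_0\ge1$ such that

$$z:=\ell+m-y\ge0\qquad\text{for }|x|\le3r,\ 0\le t\le r.$$

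Also $z(x,0)\le m$. The function $E(t)=z(0,t)$ is nondecreasing, and $E(0)=m$. Since $z$ is nonnegative and concave in $x$,

$$E(t)/3\le z\le2E(t),\qquad|D'y-\xi|\le2E(t)/r\qquad\text{for }|x|\le r.\tag{14}$$

Fix $N>6(1+C_1)+C_*^{1/(p-1)}$. It suffices to show that $E(\theta r)<Nm$ for a suitable $\theta$. Suppose that $E(t_1)=Nm$ with $t_1\le\theta r$, and put $\sigma=2Nm/r$. Then $\sigma\ge r^{1/p}\ge\varepsilon$, and $|D'y-\xi|\le\sigma$ for $|x|\le r$, $t\le t_1$.

If $|\xi|\ge2\sigma$, then $|D'y|\ge r^{1/p}$ in this cylinder. By (5) and (9), $\beta\le C_*^{1/(p-1)}r^{1/p}$ there. Hence $E(t_1)\le(1+C_*^{1/(p-1)})m<Nm$, a contradiction.

If $|\xi|<2\sigma$, then $|\varphi(y_i)|\le C\sigma^{p-1}$ in the cylinder. Denote by a bar the mean over $|x|<r$. Integrating the equation over $\{|x|<r\}\times(0,t)$, we obtain

$$\overline{h(\beta(\cdot,t))-h(\beta(\cdot,0))}\le C\sigma^{p-1}\qquad(t\le t_1).$$

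Since $\beta$ is nondecreasing in $t$, (5) and Jensen's inequality give $\overline{\beta(\cdot,t)-\beta(\cdot,0)}\le C\sigma$. Now $z_t=\beta-\beta(X_0)$. By (12) and (14),

$$Nm/3\le\overline{z(\cdot,t_1)}\le m+C_1r^{1+1/p}+C\sigma\theta r\le(1+C_1)m+2C\theta Nm .$$

This is impossible if $2C\theta\le1/6$. ■

We can now return to the operator (1).

**Theorem 1.** *Let $n\ge2$, $p>2$ and $u\in U$. The layer problem has exactly one solution $y$. With $C=C(n,p,L,M)$, it has the following properties:*

a) *$y\ge u$, and $y$ is convex in $x$ and concave and nonincreasing in $t$;*

b) *$|D'y|\,|y_t|^{p-1}\le Ct$ almost everywhere in $\{t\le1/2\}$;*

c) *$y$ is differentiable at every $X_0\in\Gamma$, and*

$$|Dy(X)-Dy(X_0)|\le C|X-X_0|^{1/p}$$

*at every point $X$ of differentiability with $0\le t\le1/2$;*

d) *$0\le v\le C$, and $|v(x)^q-v(x')^q|\le C|x-x'|$ on $\Gamma$;*

e) *the contact set is convex, and $v^{1/(p-1)}$ is concave on it.*

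*Proof.* Uniqueness follows from Proposition 1.

Denote the function studied above by $y^{(\varepsilon)}$. These functions are uniformly Lipschitz in $\{t\le T\}$ for each $T<1$. By (7), a subsequence converges locally uniformly in $\overline S$ to a function $y$ with $y(\cdot,1)=u$, and $y-u$ and $D'y$ are bounded. Property a) passes to the limit. By convexity in $x$ and concavity in $t$, the gradients converge almost everywhere.

Let $\eta$ be a test function with $y+\eta\ge0$ on $\Gamma$. Let $0\le\zeta\le1$ be a cut-off function equal to $1$ on the support of $\eta$. We test the inequality for $y^{(\varepsilon)}$ with $\zeta(y+\eta-y^{(\varepsilon)})$. Dominated convergence gives $a(y,\eta)\ge0$ for the operator (1). So $y$ solves the layer problem, and b) follows from (9).

By Proposition 6 we may assume that $Dy^{(\varepsilon)}$ converges locally uniformly on $\Gamma$. In the limit (11) holds for all $r\le1/2$. Hence $y$ is differentiable at each $X_0\in\Gamma$, and its gradient there is the limit of the gradients. Since $H(b)\to b^p/p$ and $v^q=\beta^p$, we get d).

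Let $\rho=|X-X_0|\le\theta/4$. By (11), $|y-\ell|\le C\rho^{1+1/p}$ for $|x-x^0|\le2\rho$, $t\le2\rho$. Convexity in $x$ turns this into $|D'(y-\ell)(X)|\le C\rho^{1/p}$. Concavity in $t$ gives

$$\beta(x,0)\le\beta(x,t)\le\frac{y(x,t)-y(x,t+\rho)}{\rho},$$

and both outer terms differ from $\beta(X_0)$ by at most $C\rho^{1/p}$. For $\rho>\theta/4$ we use the boundedness of $Dy$ in $\{t\le1/2\}$. This proves c).

The contact set is the zero set of a nonnegative convex function. On it, $v^{1/(p-1)}=\lim_{t\to0}(-y(x,t)/t)$ is a limit of concave functions. This proves e). ■

**Remark 1.** For this system the additional control can be confined to the set $K'$ of all functions satisfying d). This set is compact for locally uniform convergence. Moreover, the pressures of two controls $u,\tilde u\in U$ satisfy

$$\sup|v-\tilde v|\le C\,\big(\sup|u-\tilde u|\big)^{1/(p+1)} .$$

Indeed, let $d=\sup|u-\tilde u|$. Proposition 1 gives $|y-\tilde y|\le d$, and then c) gives $t|\beta-\tilde\beta|\le2d+Ct^{1+1/p}$ on $\Gamma$ for $t\le1/2$. For small $d$ take $t=d^{p/(p+1)}$. For other $d$ use the boundedness of $v$ and $\tilde v$.

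## 5. Plane Problem

Let $n=2$ and let $A$ be the operator (1). Here no convexity is needed, and the results are local. Put $Q_r=(-r,r)\times(0,r)$. Constants depend only on $p$.

Let $\Omega$ be a rectangle, and let $\gamma$ be the path formed by its left, top and right sides, in this order. We say that a function $z$ is *ordered* if, on $\gamma$, every point where $z>0$ precedes every point where $z<0$. We say that $z>0$ *above* $x$ if $z(x,t)>0$ for all small $t>0$, and similarly for $z<0$.

**Lemma 2.** *Let $z$ be an ordered difference of two solutions in $\Omega$. Then there are no points $x_1<x_2$ of $\Gamma$ such that $z<0$ above $x_1$ and $z>0$ above $x_2$.*

*Proof.* Suppose that there are such points. By Proposition 1a), a path in $\{z<0\}$ leads from $(x_1,0)$ to a point $b_1\in\gamma$, and a path in $\{z>0\}$ leads from $(x_2,0)$ to a point $b_2\in\gamma$. At the initial points $z$ may vanish. The two paths are disjoint. But $b_2$ precedes $b_1$, so their ends alternate on $\partial\Omega$. This contradicts the Jordan curve theorem. ■

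We shall use the barrier

$$\Psi(x,t)=|x|^q+1-(1+t)^q .$$

It satisfies $A\Psi=0$ and $\Psi_t<0$, and $\Psi\ge|x|^q-3t$ for $0\le t\le1$. For $c>0$, the function $c\Psi$ is a supersolution and $\text{const}-c\Psi$ is a subsolution.

**Lemma 3.** *Let $y$ be a solution in $Q_\rho$, and let the origin be a free boundary point. If $|y-kt|\le E$ in $Q_\rho$, then $|k|\rho\le32E$.*

*Proof.* Otherwise, after scaling, $\rho=1$, $k=\pm1$ and $E\le1/32$.

Let $k=-1$ and $|x_1|\le1/2$. Then $y\le\frac18\Psi(x-x_1,t)$ on $\gamma$, and hence in $Q_1$. Thus $y(x_1,0)=0$, and the origin is interior to the contact set.

Let $k=1$. Then $y\ge\frac1{32}-\frac18\Psi$ on $\gamma$, and hence in $Q_1$. Thus $y(0,0)>0$.

In both cases the origin is not a free boundary point. ■

**Proposition 7.** *Let $y\in W_p^1(Q_1)$ be a solution with $|y|\le1$. Then $y\ge-32t$ for $|x|\le3/4$. There are $\tau\in(0,1/2)$ and $c_0\ge64$ such that*

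$$z^a=y-c_0Y(x-a,t)$$

*is ordered on $(-3/4,3/4)\times(0,\tau)$ whenever $|a|\le1/2$. If $(x_0,0)$ is a free boundary point with $|x_0|\le1/4$, then*

$$|y|\le Cr^{1+1/p}\qquad\text{in }(x_0,0)+Q_r,\quad0<r\le1/4.\tag{15}$$

*Proof.* For $|x_1|\le3/4$ the function $-16\big(|x-x_1|^q+1-(1-t)^q\big)$ solves the equation and does not exceed $y$ on $\partial Q_1$. Comparison on the line $x=x_1$ gives $y(x_1,t)\ge-32t$.

Choose $\tau$ so that $Y>0$ on $[1/4,5/4]\times[0,\tau]$. For large $c_0$ we then have $z^a<0$ on the right side of the rectangle. By (3), $-Y_t\ge(p/4)^{1/p}\ge1/2$ for $x\le-1/4$, and so $z^a\ge0$ on the left side. On the top, $|y_x|\le C$ by (2), while $Y_x$ has a positive lower bound. Hence $z^a$ decreases strictly along the top for large $c_0$. Thus $z^a$ is ordered.

Let $a<x_0$ be close to $x_0$. Then $z^a(x_0,0)<0$. By Lemma 2, $z^a(x,0)\le0$ for $x_0<x<3/4$. We let $a\to x_0$ and then use the symmetry $x\mapsto-x$. This gives

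$$0\le y(x,0)\le C|x-x_0|^{1+1/p}\qquad(|x|<3/4).\tag{16}$$

Move $x_0$ to the origin. For $r\le1/4$ put $\omega(r)=\sup_{Q_r}|y|$ and $m=\sup_{|x|\le r}y(x,0)$. Let $w$ solve $Aw=0$ in $Q_r$ with the boundary values $y-\min(y^+,m)$. By comparison, $0\le y-w\le m$ and $|w|\le\omega(r)$.

Since $w(x,0)=0$, we can apply (2) to the odd extension of $w$. With $k=w_t(0,0)$ and $\rho\le r/4$ we get

$$|y-kt|\le E:=m+C(\rho/r)^q\omega(r)\qquad\text{in }Q_\rho .$$

By Lemma 3, $\omega(\rho)\le33E$. Together with (16), this gives

$$\omega(\rho)\le C(\rho/r)^q\omega(r)+Cr^{1+1/p}.$$

Since $q>1+1/p$, we can fix $\lambda=\rho/r\le1/4$ with $C\lambda^q\le\frac12\lambda^{1+1/p}$. Iteration gives (15). ■

**Theorem 2.** *Let $n=2$, $p>2$, and let $y\in W_p^1(Q_1)$ be a solution for the operator (1). Then $y\in C^{1,1/p}_{\rm loc}(Q_1\cup\Gamma)$, and $v^q$ is locally Lipschitz on $\Gamma$. More precisely,*

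$$\|y\|_{C^{1,1/p}(\overline Q_{1/8})}\le C\sup_{Q_1}|y|,\qquad|v(x)^q-v(x')^q|\le C\sup_{Q_1}|y|^p\,|x-x'|\quad\text{for }|x|,|x'|\le\tfrac18 .$$

*Proof.* By homogeneity, scaling and (2), it suffices to prove the two estimates for $|y|\le1$.

For $X\in\overline Q_{1/8}$ let $d(X)$ be the minimum of $1/8$ and the distance from $X$ to the free boundary. If $d(X)=0$, then (15) gives $Dy(X)=0$.

If $d=d(X)>0$, the disc $B_d(X)$ contains no free boundary point. So $y$, or its even or odd extension, solves the equation in this disc. By (15), or trivially when $d=1/8$, it is bounded there by $Cd^{1+1/p}$. Since $1/(p-1)>1/p$, estimate (2) gives

$$|Dy(X)|\le Cd^{1/p},\qquad[Dy]_{C^{1/p}(B_{d/2}(X))}\le C.$$

Take two points with $d(X)\ge d(X')$. If $|X-X'|<d(X)/2$, we use the second bound. Otherwise we use the first bound at both points. In either case $|Dy(X)-Dy(X')|\le C|X-X'|^{1/p}$, which proves the first estimate.

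Put $\beta=-y_t(\cdot,0)$, so that $v^q=\beta^p$. By Proposition 7, $0\le\beta\le32$. Suppose that $-1/8\le x_1<x_2\le1/8$ and

$$\beta(x_1)^p>\beta(x_2)^p+pc_0^p(x_2-x_1).$$

Then we can choose $a$ with

$$\beta(x_2)^p<pc_0^p(a-x_2),\qquad pc_0^p(a-x_1)<\beta(x_1)^p .$$

Since $c_0\ge64$, we have $x_2<a<1/2$. Since $\beta(x_1)>0$, the point $x_1$ is a contact point. By (4),

$$z^a=0,\ \ z^a_t<0\ \text{ at }(x_1,0),\qquad z^a\ge0,\ \ z^a_t>0\ \text{ at }(x_2,0).$$

Thus $z^a<0$ above $x_1$ and $z^a>0$ above $x_2$, contrary to Lemma 2. The symmetry $x\mapsto-x$ gives the opposite inequality. Hence $v^q$ is Lipschitz with constant $pc_0^p$. ■

## 6. Examples

The examples below show that the exponents in both theorems are the best possible.

**Example 1.** The solution $Y$ satisfies the assumptions of Theorem 2. By (4), it does not belong to $C^{1,\lambda}$ for any $\lambda>1/p$. Its pressure is $(p|x|)^{1-1/p}$ for $x<0$ and zero for $x>0$. So the Hölder exponent $1-1/p$ for $v$, which follows from the Lipschitz bound for $v^q$, cannot be increased.

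**Example 2.** Consider the layer problem with $u=\max(-1,x_1)$. By uniqueness the solution depends only on $x_1$ and $t$, so we may take $n=2$.

For every large $R$ we have $\frac13\Psi(x+R,1)\ge u(x)$ for all $x$, and $\Psi$ grows faster than $y$ as $|x|\to\infty$. Proposition 1a) gives $y\le\frac13\Psi(x+R,t)$. Hence

$$y(-R,0)=0,\qquad y(-R,t)\le-t/3 .$$

Since $y\ge u$ and the contact set is convex, this set is a half-line $(-\infty,x_0]$ with $x_0\le0$.

Fix such an $R>|x_0|+2$. For $|a-x_0|\le1$ and small $\delta>0$ independent of $a$, consider

$$z=\delta Y(x-a,t)-y\qquad\text{on }(-R,R)\times(0,1).$$

We have $z\ge0$ on the left side and $z<0$ on the right side. On the top, $z$ is positive for $x\le-1/2$ and decreases strictly for $x\ge-1/2$. So $z$ is ordered.

If $a>x_0$, then $z(x,0)<0$ for $x_0<x<a$. Lemma 2 gives $z(x,0)\le0$ for $a\le x<R$. If $a<x_0$, then $z(x_0,0)>0$, while $z(x,0)=0$ for $x<a$. Lemma 2 gives $z_t(x,0)\ge0$ for $-R<x<a$. We let $a\to x_0$ and use (4) and Theorem 1. For $0<s<1$ we obtain, with some $c>0$,

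$$cs^{1+1/p}\le y(x_0+s,0)\le Cs^{1+1/p},\qquad cs^{1-1/p}\le v(x_0-s)\le Cs^{1-1/p}.$$

Thus the exponents in Theorem 1c) and d) are attained in every dimension.

## 7. Conclusions

For the orthotropic operator with $p>2$, no lower-order terms, the zero obstacle and a coordinate contact boundary, the Lipschitz quantity is $v^{p/(p-1)}$, and the Hölder exponent of the gradient at the boundary is $1/p$. This holds for all local solutions in the plane, and for the layer with controls from $U$ in any dimension. For the layer, the additional control therefore lies in a set that is compact for locally uniform convergence.

Some questions remain. For $n\ge3$ we have not treated nonconvex data, since convexity is what gives the sign of the right-hand side of (10). In these dimensions we also do not claim the Hölder estimate between two interior points. Oblique or curved boundaries, and the source and absorption terms present in (Solonoukha, 1996), are not covered either.

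## References

Alessandrini G. (1987): *Critical points of solutions of elliptic equations in two variables.* — Ann. Scuola Norm. Sup. Pisa Cl. Sci. (4), v.14, No.2, pp.229–256.

Alvarez O., Lasry J.-M. and Lions P.-L. (1997): *Convex viscosity solutions and state constraints.* — J. Math. Pures Appl., v.76, No.3, pp.265–288.

Andersson J. and Mikayelyan H. (2011): *$C^{1,\alpha}$ regularity for solutions to the $p$-harmonic thin obstacle problem.* — Int. Math. Res. Notices, No.1, pp.119–134.

Athanasopoulos I. and Caffarelli L.A. (2004): *Optimal regularity of lower dimensional obstacle problems.* — Zap. Nauchn. Sem. POMI, v.310, pp.49–66.

Bousquet P., Brasco L., Leone C. and Verde A. (2018): *On the Lipschitz character of orthotropic $p$-harmonic functions.* — Calc. Var. Partial Differential Equations, v.57; arXiv:1708.09739.

Di Fazio L. and Spadaro E. (2021): *Regularity of solutions to nonlinear thin and boundary obstacle problems.* — arXiv:2105.01005.

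Guan T., Liang J., Wang L. and Zhou C. (2026): *Gradient continuity and Hölder estimates for degenerate orthotropic equations.* — arXiv:2612.37038.

Katgi Y. (2026): *Sharp gradient regularity for planar orthotropic $p$-harmonic functions.* — arXiv:2612.15237.

Richardson D. (1978): *Variational Problems with Thin Obstacles.* — Ph.D. Thesis, University of British Columbia.

Solonoukha O.V. (1996): *On the approximate solving of control problems for systems described by variational inequalities with nonlinear operators.* — Appl. Math. and Comp. Sci., v.6, No.4, pp.733–752.

Spadaro E. (2026): *Optimal regularity for quasilinear thin obstacle problems.* — arXiv:2612.43360.

Sperb R. (1981): *Maximum Principles and Their Applications.* — New York: Academic Press.
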